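# One stratified subsample can replace bagging in cross-validated bandwidth selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Barreiro-Ures et al. (2021) found that a bagged cross-validation bandwidth built from $N$ random subsamples has a Monte Carlo variance proportional to $1/N$. We ask whether better chosen subsamples avoid this cost. No choice made without looking at the data does. However, suppose that the data are sorted, one observation is kept from each block of $k$, and ordinary cross-validation is run once. For every bounded density, the resulting bandwidth is asymptotically optimal for an explicit effective sample size that differs from the number of observations kept. For smooth densities, the rescaled bandwidth has the limiting variance of bagging with $N=\infty$, without its leading bias. Its relative error is of order $n^{-4/13}$, against $n^{-2/11}$ for bagging, and this rate is minimax for densities with three derivatives. Under stronger conditions, four stratified subsamples attain the root-$n$ information bound.

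## 1. Introduction

Least squares cross-validation (Rudemo, 1982; Bowman, 1984) chooses the bandwidth of a kernel density estimator without a pilot estimate, and it is asymptotically optimal for every bounded density (Stone, 1984). It is also expensive and unstable. The criterion involves all pairs of the $n$ observations, and the relative error of its minimizer is of order $n^{-1/10}$ (Hall and Marron, 1987).

Subsampling addresses both defects. Partitioned cross-validation (Marron, 1987) and bagged cross-validation (Hall and Robinson, 2009) work with $N$ subsamples of size $m$ and rescale the result. Bhattacharya and Hart (2016) obtained the rate $n^{-1/6}$ for one partition and $n^{-2/11}$ for many. Barreiro-Ures et al. (2021) gave the bias and variance of the bagged bandwidth for finite $N$. By their formula, the variance approaches its value at $N=\infty$ only when $N$ exceeds $(n/m)^2$. By then the subsamples contain as many pairs as the full sample, and the computational advantage is gone.

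In all of this work the subsamples are chosen without regard to the observed values. The present paper asks how they should be chosen, and how many are then needed.

Several earlier ideas are close to ours. Wang and Lindsay (2015) average the cross-validation curve over all subsamples of a given size and extrapolate in that size. Tenreiro (2017) reweights the terms of the criterion, while Stute (1992) and Feluch and Koronacki (1992) remove close pairs from it. These methods alter the criterion and apply it to the whole sample. We leave the criterion as it is and alter the subsample. Selecting regularly from sorted data is a known way to approximate a kernel estimate whose bandwidth is given (Zheng et al., 2013). To our knowledge, its effect on cross-validation has not been studied.

We establish four results.

(i) Cross-validation on a stratified subsample of the order statistics targets the optimal bandwidth for an effective sample size $\nu$ that depends only on $n$, $m$ and the kernel. No smoothness of the density is needed.

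(ii) One such subsample gives the limiting variance that bagging with subsamples of size $\nu$ reaches at $N=\infty$, and the leading bias of bagging disappears. In contrast, every design chosen independently of the data retains the $1/N$ term.

(iii) With $m$ of order $n^{10/13}$, the relative error is of order $n^{-4/13}$. This improves on bagging and on the $n^{-1/4}$ of indirect cross-validation (Savchuk et al., 2010). No selector has a better rate over densities with three derivatives.

(iv) For smoother densities with light tails, four stratified subsamples of size $o(n^{5/9})$ attain the information bound of Fan and Marron (1992). Selectors attaining this bound are known (Chiu, 1991; Hall et al., 1991). The new point is that four runs of ordinary cross-validation suffice.

## 2. Methodology

Let $X_1,\ldots,X_n$ be independent with density $f$ and distribution function $F$. For any function $g$, write $g_h=g(\cdot/h)/h$, $R(g)=\int g^2$ and $\mu_j(g)=\int x^jg(x)\,dx$. The estimator $\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)$ has mean integrated squared error

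$$
M_n(h)=\frac{R(K)}{nh}-\frac{R(K_h*f)}{n}+B(h),\qquad B(h)=R(K_h*f-f).
$$

This formula also defines $M_n$ for noninteger $n$. When $\mu_2(K)=1$ and $R(f'')<\infty$, a minimizer $h_{n0}$ of $M_n$ is asymptotic to $Cn^{-1/5}$, where $C=\{R(K)/R(f'')\}^{1/5}$.

The cross-validation criterion of a subsample $Y_1,\ldots,Y_m$ is

$$
CV^*(h)=\frac1{m^2}\sum_{i,j}(K*K)_h(Y_i-Y_j)-\frac{2}{m(m-1)}\sum_{i\ne j}K_h(Y_i-Y_j).
$$

Bagging averages the minimizers from $N$ random subsamples and multiplies the average by $(m/n)^{1/5}$. Barreiro-Ures et al. (2021) approximate its relative bias and relative variance by

$$
\frac{\mu_{\rm CV}}{C}\,m^{-1/5}+\lambda m^{-2/5}
\qquad\text{and}\qquad
Am^{-1/5}\left\{\frac1N+\left(\frac mn\right)^2\right\},
\tag{1}
$$

where $\mu_{\rm CV}<0$. With $\gamma=K*K-2K$ and $\psi(u)=-\{u\gamma(u)\}'$, the other constants are

$$
\lambda=\frac{\mu_4(K)R(f''')C^2}{20R(f'')},\qquad
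A=\frac{2R(\psi)R(f)}{25R(K)^{9/5}R(f'')^{1/5}}.
$$

Thus $C\lambda$ is their $\mu_{\rm rescale}$, and $A$ is as in Bhattacharya and Hart (2016), who derived the $(m/n)^2$ term for $m/n^{5/9}\to\infty$. We use (1) only for comparison.

Now let $n=mk$. For general $n$, fix $k$ and first delete fewer than $k$ observations at random; this affects none of our results. Divide the order statistics into blocks

$$
G_j=\{X_{(jk-k+1)},\ldots,X_{(jk)}\},\qquad j=1,\ldots,m.
$$

A *stratified subsample* consists of one point $Y_j$ from each $G_j$. The point may be the block median, a random member, or the result of any other measurable rule.

Let $\hat h^*$ be the smallest minimizer of $CV^*$ over $h\ge a_m=m^{-1}\log m$. Define the *effective sample size* $\nu$ by

$$
\frac1\nu=\frac1n+\kappa\left(\frac1m-\frac1n\right),\qquad \kappa=\frac{2K(0)}{R(K)}.
\tag{2}
$$

For the Gaussian kernel, $\kappa=2\sqrt2$. The proposed bandwidth is

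$$
\tilde h=(\nu/n)^{1/5}\,\hat h^*.
$$

The reason for (2) is as follows. Apart from a small term, $CV^*(h)$ equals

$$
\frac1{m^2}\sum_{i,j}\gamma_h(Y_i-Y_j)+\frac{2K(0)}{mh}.
$$

A stratified subsample follows the data so closely that the double average can be replaced by the one for the full sample. The diagonal of the latter contributes $\gamma(0)/(nh)$, not $\gamma(0)/(mh)$. Hence

$$
CV^*(h)\approx\frac{R(K)}{\nu h}+\frac1{n(n-1)}\sum_{i\ne j}\gamma_h(X_i-X_j).
$$

To first order, the right side is the average of the cross-validation curves of *all* subsamples of size $\nu$, which is the curve of Wang and Lindsay (2015). The next section makes this precise.

## 3. Asymptotic results

Let $H^s$ denote the Sobolev space of functions with square integrable derivatives up to order $s$. We use the following conditions.

**Assumption 1.** $n=mk$ and $m\to\infty$. The integer $k\ge1$ may be fixed or may vary with $n$.

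**Assumption 2.** $K$ is a symmetric density in the Schwartz class, is maximal at 0, and has $\mu_2(K)=1$.

**Assumption 3.** $f\in H^3$ and $\mu_2(f)<\infty$.

Assumption 2 gives $\kappa\ge2$, so $m/\kappa\le\nu\le m$.

**Theorem 1.** *Under Assumptions 1 and 2, for every bounded density $f$ and every stratified subsample,*

$$
\frac{M_\nu(\hat h^*)}{\inf_{h\ge a_m}M_\nu(h)}\to1\quad\text{in probability.}
$$

In particular, the usual rescaling by $(m/n)^{1/5}$ is inconsistent for stratified subsamples. For smooth $f$ and $k\to\infty$ it oversmooths by the factor $\kappa^{1/5}$, which is $1.23$ for the Gaussian kernel. This would happen, for example, to each subsample in partitioned cross-validation if a sorted file were dealt out to the processors in rotation.

**Theorem 2.** *Under Assumptions 1–3, for every stratified subsample,*

$$
\frac{\tilde h}{h_{n0}}-1=\lambda\nu^{-2/5}+A^{1/2}\,\frac{\nu^{9/10}}{n}\,Z_n+o_P\!\left(\nu^{-2/5}+\frac{\nu^{9/10}}{n}\right),
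\tag{3}
$$

*where $Z_n\to N(0,1)$ in distribution. The variable $Z_n$ does not depend on which point is taken from each block.*

The variance $A\nu^{9/5}n^{-2}$ in (3) is the variance in (1) for subsample size $\nu$ and $N=\infty$. The bias in (3) has no term of order $\nu^{-1/5}$. For the Gaussian kernel $m^2\le8\nu^2$, so after sorting, $\tilde h$ costs no more than bagging with $N=8$.

Could a careful arrangement of the indices, such as a block design, achieve the same? Call a design *blind* if it consists of sets $S_1,\ldots,S_N\subset\{1,\ldots,n\}$ of size $m$ and real weights $w_i$ with sum 1, all chosen independently of the data. Fix $a$ with $a<C<a^{-1}$. Let $\hat h(S_i)$ be the smallest minimizer over $[am^{-1/5},a^{-1}m^{-1/5}]$ of the criterion for the observations indexed by $S_i$, and put

$$
\bar h=(m/n)^{1/5}\sum_{i=1}^Nw_i\hat h(S_i).
$$

**Theorem 3.** *Under Assumptions 2 and 3, as $m\to\infty$, uniformly over $n\ge m$, $N$ and blind designs,*

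$$
\frac{\operatorname{var}(\bar h)}{h_{n0}^2}\ge\{1-o(1)\}\,Am^{-1/5}\max\left\{\frac1N,\left(\frac mn\right)^2\right\}.
$$

So no blind design improves the variance in (1) by more than a factor of two. With bounded $N$, none improves on the rate of ordinary cross-validation. All blind designs also have the same bias as bagging.

Table 1 compares the methods for fixed $k$, in which case the bias in (3) is negligible. Discarding every second order statistic divides the number of pairs by 4 and the limiting variance by 11.

**Table 1.** Asymptotic variance relative to ordinary cross-validation, for $m=n/k$ and the Gaussian kernel.

| $k$ | $n/\nu$ | One random subsample, $k^{1/5}$ | Lower bound for blind designs, $k^{-9/5}$ | One stratified subsample, $(\nu/n)^{9/5}$ |
|---|---|---|---|---|
| 2 | 3.83 | 1.15 | 0.287 | 0.089 |
| 3 | 6.66 | 1.25 | 0.138 | 0.033 |
| 5 | 12.31 | 1.38 | 0.055 | 0.011 |
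| 10 | 26.46 | 1.58 | 0.016 | 0.003 |

## 4. Choosing an optimal subsample size

The asymptotic mean squared error given by (3) is $\lambda^2\nu^{-4/5}+A\nu^{9/5}n^{-2}$. Since $m\sim\kappa\nu$ when $k\to\infty$, the best subsample size is

$$
m_0\sim\kappa\left(\frac{4\lambda^2}{9A}\right)^{5/13}n^{10/13}.
$$

For a normal density and the Gaussian kernel, $m_0\approx2.45\,n^{10/13}$.

Any $m$ of this order gives a relative error of order $n^{-4/13}$. This is the best possible rate on

$$
\mathcal C(\Lambda)=\{\text{densities } f\in H^3:\ R(f''')\le\Lambda,\ \mu_2(f)\le\Lambda\}.
$$

**Theorem 4.** *Under Assumptions 1 and 2, if $m\asymp n^{10/13}$, then for every $\Lambda$,*

$$
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal C(\Lambda)}P_f\left(|\tilde h/h_{n0}-1|>xn^{-4/13}\right)=0.
$$

*If $\Lambda$ is large enough, there is an $x>0$ such that every selector $\hat h$ satisfies*

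$$
\liminf_{n\to\infty}\sup_{f\in\mathcal C(\Lambda)}P_f\left(|\hat h/h_{n0}-1|>xn^{-4/13}\right)\ge1/4.
$$

The lower bound is of the type proved by Bickel and Ritov (1988) and Hall and Marron (1991). We include their argument, adapted to $\mathcal C(\Lambda)$.

For smoother densities one can use smaller subsamples and remove the rescaling bias by extrapolation, an idea we take from Wang and Lindsay (2015). A new bias then matters. Blocks in the tails are wider than the bandwidth, and for them (2) is inaccurate. Step 2 below corrects this with $O(m)$ additional kernel evaluations. Take $k$ divisible by 8.

1. For $i=1,\ldots,4$, draw a stratified subsample of size $m_i=2^{i-1}m$, choosing the $Y_j$ independently and uniformly from their blocks. Let $h_i$ be its cross-validation bandwidth and $\nu_i$ its effective sample size.

2. For the same blocks, draw an independent second set of points $Y_j'$, and compute
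$$
y_i=\frac{R(K)}{\nu_ih_i^5}-\frac1{m_i^2h_i^4}\sum_{j=1}^{m_i}\left\{\psi_{h_i}(0)-\psi_{h_i}(Y_j-Y_j')\right\}.
$$

3. Solve the four linear equations $y_i=\hat\beta_0+\hat\beta_1h_i^2+\hat\beta_2h_i^4+\hat\beta_3/(m_ih_i^2)$.

4. Put $h_a=\{R(K)/(n\hat\beta_0)\}^{1/5}$ and return $\check h=h_a\{1-\hat\beta_1h_a^2/(5\hat\beta_0)\}$. If this is undefined or not positive, return 1.

**Assumption 4.** $f\in H^5$. With $\bar F=\min(F,1-F)$, there are $c>0$ and $\alpha\ge0$ such that $f\ge c\bar F\{\log(1/\bar F)\}^\alpha$ wherever $0<F<1$.

The logistic density satisfies this with $\alpha=0$, and every finite normal mixture satisfies it with $\alpha=1/2$.

**Theorem 5.** *Let Assumptions 1, 2 and 4 hold. If $m\asymp n^{5/9}$, then $\check h/h_{n0}-1=O_P(n^{-1/2})$. If $\alpha>0$ and $m\asymp n^{5/9}/\log\log n$, then, in distribution,*

$$
n^{1/2}\left(\frac{\check h}{h_{n0}}-1\right)\to N\left(0,\ \frac4{25}\left\{\frac{\int (f^{(4)})^2f}{R(f'')^2}-1\right\}\right).
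$$

The limiting variance is the information bound of Fan and Marron (1992).

## 5. Discussion

The $1/N$ term in (1) is the price of choosing subsamples blindly, and one sort of the data removes it. The bandwidth $\tilde h$ needs only $m$ sample quantiles, a standard cross-validation routine and formula (2). At the optimal $m$, one evaluation of the criterion involves $O(n^{20/13})$ pairs, and for $\check h$ it involves $O(n^{10/9})$.

Our results are asymptotic, and we report no simulations. Theorems 2 and 5 concern limit laws rather than moments. The extrapolation in $\check h$ amplifies noise by a constant that may be large, so its advantage over $\tilde h$ may require very large samples. We do not claim that the tail conditions are sharp, and we have not analysed a data-driven choice of $m$. In several dimensions the blocks could be the leaves of a $k$-d tree, but the oscillation bound below would need a replacement.

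## Appendix 1. Theoretical results

### Notation and preliminary bounds

Throughout, $f$ is bounded and Assumptions 1 and 2 hold. The letter $c$ denotes positive constants that do not depend on $n$, $m$, $h$ or the choice of the $Y_j$. We write $\|\cdot\|$ for the $L^2$ norm, $\|\phi\|_h=\|\phi\|+h\|\phi'\|$, and $\phi^\wedge$ for the Fourier transform.

The letter $L$ denotes any even Schwartz function. With $D=h\,d/dh$, we have $DL_h=\dot L_h$, where $\dot L(u)=-\{uL(u)\}'$ is again even and Schwartz, and $\dot L^\wedge(t)=t(L^\wedge)'(t)$. In particular $\psi=\dot\gamma$, and

$$
\gamma^\wedge=(1-K^\wedge)^2-1,\qquad
\psi^\wedge(t)=-2t(K^\wedge)'(t)\{1-K^\wedge(t)\}=t^4-\tfrac14\mu_4(K)t^6+O(t^8).
$$

A *window* is an interval $H=[b,4b]$. Since $1-K^\wedge(t)\asymp\min(t^2,1)$ and $f^\wedge(0)=1$, Plancherel's identity shows that $B(h)\ge c\min(h^4,1)$, and that $B$ varies by a bounded factor on windows. For continuously differentiable $Z$,

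$$
\sup_HZ^2\le c\int_H\{Z^2+(DZ)^2\}\,\frac{dh}h.
\tag{4}
$$

Thus, for a statistic linear in $L_h$, second-moment bounds valid for both $L$ and $\dot L$ extend to the supremum over a window.

Let $P$ be the law of $X_1$, let $P_n$ and $P^*$ be the empirical measures of the sample and the subsample, and put $\Delta=P^*-P_n$. Write $\langle\mu,\mu'\rangle_L=\iint L(x-y)\,d\mu(x)\,d\mu'(y)$. The Hoeffding decomposition is

$$
U_n(L):=\frac1{n(n-1)}\sum_{i\ne j}L(X_i-X_j)=\theta(L)+\ell(L)+q(L).
$$

Here $\theta(L)=\int f\,(L*f)$, $\ell(L)=2\int L*f\,d(P_n-P)$, and $q(L)$ is the degenerate part. We have $\theta(\gamma_h)=B(h)-R(f)$ and

$$
|\theta(L_h)|+|\ell(L_h)|\le c,\qquad E\ell(L_h)^2\le \frac{c\|L_h*f\|^2}{n},\qquad Eq(L_h)^2\le\frac c{n^2h}.
\tag{5}
$$

Put $r(L)=\langle\Delta,\Delta\rangle_L+2\langle\Delta,P_n\rangle_L$. Then

$$
V(L_h):=\langle P^*,P^*\rangle_{L_h}=\frac{L(0)}{nh}+\frac{n-1}nU_n(L_h)+r(L_h).
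\tag{6}
$$

The definition of the criterion gives

$$
CV^*(h)=V(\gamma_h)+\frac{2}{m-1}\left\{\frac{K(0)}h-V(K_h)\right\}.
$$

Since $\gamma(0)/n+2K(0)/m=R(K)/\nu$, we obtain the exact identity

$$
CV^*(h)=\frac{R(K)}{\nu h}+\frac{n-1}nU_n(\gamma_h)+r(\gamma_h)+\frac2{m-1}\left\{\frac{K(0)}{mh}-V(K_h)\right\}.
\tag{7}
$$

Finally, let $N_L(h)=\|L_h*(P_n-P)\|_h$ and $L^\sharp=L*L-L''*L$. Plancherel's identity gives $N_L(h)^2\le2\langle P_n-P,P_n-P\rangle_{L^\sharp_h}$. For any $L$,

$$
\langle P_n-P,P_n-P\rangle_L=\frac{L(0)-\theta(L)-\ell(L)}n+\frac{n-1}nq(L).
$$

Therefore

$$
N_L(h)^2\le \frac c{nh}+\frac cn+2|q(L^\sharp_h)|.
\tag{8}
$$

### The effect of stratification

Let $I_j$ be the convex hull of $G_j$, let $\delta_j$ be its length, and let $\omega_j(\phi)$ be the oscillation of $\phi$ on $I_j$. Define the nonincreasing function

$$
\tau(h)=\frac1m\sum_{j=1}^m\min(1,\delta_j/h).
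$$

**Lemma 1.** *For $\phi\in H^1$, $h>0$ and $T>0$,*

$$
\omega_j(\phi)^2\le\min\left(\delta_j\int_{I_j}\phi'^2,\ 4\int_{I_j}|\phi\phi'|\right),\qquad \sum_j\omega_j(\phi)^2\le\frac{\|\phi\|_h^2}h,
\tag{9}
$$

$$
\left|\int\phi\,d\Delta\right|\le2\left\{\frac{\tau(h)}{mh}\right\}^{1/2}\|\phi\|_h,
\tag{10}
$$

$$
\left|r(L_h)-2\int L_h*f\,d\Delta\right|\le c\,\frac{\tau(h)}{mh}+c\left\{\frac{\tau(h)}{mh}\right\}^{1/2}N_L(h),
\tag{11}
$$

$$
E\tau(h)\le\frac{2T}{mh}+P(|X_1|>T)+\frac2m.
\tag{12}
$$

*Proof.* The first bound on $\omega_j^2$ is the Cauchy–Schwarz inequality. The second follows from $(x-y)^2\le2\big|x|x|-y|y|\big|$ and $(\phi|\phi|)'=2|\phi|\phi'$. The $I_j$ are disjoint, so $\sum_j\omega_j^2\le4\|\phi\|\|\phi'\|\le\|\phi\|_h^2/h$.

Next, $|\int\phi\,d\Delta|\le m^{-1}\sum_j\omega_j$. The blocks with $\delta_j\le h$ have total length at most $mh\tau(h)$, so they contribute at most $\{mh\tau(h)\}^{1/2}\|\phi'\|$ to $\sum_j\omega_j$. There are at most $m\tau(h)$ other blocks, and by (9) they contribute at most $\{m\tau(h)/h\}^{1/2}\|\phi\|_h$. This proves (10).

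Apply (10) to $\phi=L_h*g$ and $\phi=(L')_h*g$ with $\|g\|=1$. Both satisfy $\|\phi\|_h\le c$, so by duality

$$
\|L_h*\Delta\|_h\le c\{\tau(h)/(mh)\}^{1/2}.
$$

Now apply (10) to $L_h*\Delta$ and to $L_h*(P_n-P)$ to obtain (11).

For (12), the blocks inside $[-T,T]$ have total length at most $2T$. At most $mP_n(|x|>T)$ blocks have all their points outside this interval, and at most two blocks remain. ∎

**Proof of Theorem 1.** Let $\bar M(h)=R(K)/(\nu h)+B(h)$, and let $g$ minimize $\bar M$ over $h\ge a_m$. On this range,

$$
\frac c{mh}\le\bar M(h)\le c,\qquad m\bar M(h)\ge cm^{1/5}.
$$

In particular $M_\nu/\bar M\to1$ uniformly. Call a process $Z$ *negligible* if $\sup_{h\ge a_m}|Z(h)|/\bar M(h)\to0$ in probability. The constant process $Z(g)$ is then negligible too.

*The degenerate term.* Fix $\eta\in(0,1)$, and cover $(0,\eta]$ and $[\eta,\infty)$ by adjacent windows. By (4) and (5), the expected supremum of $\{q(L_h)/\bar M(h)\}^2$ over $[b,4b]$ is at most $cb$ below $\eta$, and at most $c/(n^2b\eta^8)$ above $\eta$. These bounds sum to $c\eta+c/(n^2\eta^9)$. Letting $n\to\infty$ and then $\eta\to0$ shows that $q(L_h)$ is negligible.

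*The linear term.* Put $\ell^\circ(h)=2\int(\gamma_h*f+f)\,d(P_n-P)$, so that $D\ell^\circ(h)=\ell(\psi_h)$. The formulas for $\gamma^\wedge$ and $\psi^\wedge$ give

$$
\|\gamma_h*f+f\|^2+\|\psi_h*f\|^2\le cB(h).
$$

Hence the expected supremum of $(\ell^\circ/\bar M)^2$ over $[b,4b]$ is at most $cB(b)/\{n\bar M(b)^2\}\le cb$. This sums to $c\eta$ below $\eta$. Above $\eta$, the bound $E\ell(L_h)^2\le c/(nh)$ and (4) give $\sup|\ell^\circ|=O_P(n^{-1/2})$, while $\bar M\ge c\eta^4$. So $\ell^\circ$ is negligible, and so is $\ell(\gamma_h)-\ell(\gamma_g)=\ell^\circ(h)-\ell^\circ(g)$.

*The stratification term.* By (12), $\tau(a_m)\to0$ in probability. By (8), $\sup_{h\ge a_m}N_L(h)^2/\bar M(h)=O_P(1)$. Thus the left side of (11) is negligible.

The function $\phi=(\gamma_h-\gamma_g)*f$ has Fourier transform

$$
\{K^\wedge(gt)-K^\wedge(ht)\}\{2-K^\wedge(ht)-K^\wedge(gt)\}f^\wedge(t).
$$

The first factor remains bounded after multiplication by $1+\min(h,g)|t|$. Therefore

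$$
\|\phi\|_{\min(h,g)}\le c\{B(h)^{1/2}+B(g)^{1/2}\}\le c\bar M(h)^{1/2}.
$$

Also $1/\{m\min(h,g)\}\le c\bar M(h)$. By (10), $|\int\phi\,d\Delta|\le c\tau(a_m)^{1/2}\bar M(h)$. Hence $r(\gamma_h)-r(\gamma_g)$ is negligible.

*Conclusion.* By (5), (6) and the preceding bounds, $U_n(L_h)$ and $V(L_h)$ are $O_P(1)$ uniformly in $h\ge a_m$. So $n^{-1}U_n(\gamma_h)$ and the last term of (7) are negligible. It follows that

$$
CV^*(h)-CV^*(g)-\bar M(h)+\bar M(g)
$$

is negligible. Since $CV^*(\hat h^*)\le CV^*(g)$, we get $\bar M(\hat h^*)\{1-o_P(1)\}\le\bar M(g)$. ∎

### The estimating equation

Put $h_\nu=C\nu^{-1/5}$ and $H=[h_\nu/2,2h_\nu]$, so that $1/(mh)\asymp h^4$ on $H$. For $f\in H^3$, dominated convergence gives, as $h\to0$,

$$
\Theta(h):=h^{-4}\theta(\psi_h)=R(f'')-\tfrac14\mu_4(K)R(f''')h^2+o(h^2).
\tag{13}
$$

**Lemma 2.** *Let $f\in H^3$. Then $\hat h^*/h_\nu\to1$ in probability and, at $h=\hat h^*$,*

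$$
\frac{R(K)}{\nu h^5}=\Theta(h)+\frac{2R(f')}{mh^2}+\frac{\ell(\psi_h)+q(\psi_h)+r(\psi_h)}{h^4}+O_P(m^{-1}).
\tag{14}
$$

*Moreover, $h_{n0}\sim Cn^{-1/5}$ and*

$$
\frac{R(K)}{nh_{n0}^5}=\Theta(h_{n0})+O(n^{-3/5}).
\tag{15}
$$

*Proof.* We have $B(h)=h^4R(f'')/4+O(h^6)$ and $B(h)\ge c\min(h^4,1)$. So any sequence that asymptotically minimizes $\bar M$ is asymptotic to $h_\nu$. This applies to $\hat h^*$ by Theorem 1, and to $h_{n0}$ on taking $\nu=n$. Equation (15) is $DM_n(h_{n0})=0$ divided by $h_{n0}^4$, since $DR(K_h*f)=O(h^2)$.

The following bounds hold uniformly on $H$. By (4), (5) and (8),

$$
q(L_h)=O_P(n^{-1}h^{-1/2}),\qquad N_L(h)=O_P\{(nh)^{-1/2}\}.
\tag{16}
$$

For $L=\psi$ or $\dot\psi$ we have $\|L_h*f\|_h\le ch^3$, and for $L=\dot K$ or $\ddot K$ we have $\|L_h*f\|_h\le ch^2$. Hence

$$
\ell(\psi_h)=O_P(h^3n^{-1/2}),\qquad \ell(\dot K_h)=O_P(h^2n^{-1/2}).
\tag{17}
$$

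By (10), (11) and $\tau\le1$, also $r(\dot K_h)=O_P(h^4)$. Since $\dot K^\wedge(t)=-t^2+O(t^4)$, equation (6) yields

$$
V(\dot K_h)=-h^2R(f')+O_P(h^4).
$$

With probability tending to one, $\hat h^*\in H$ and $DCV^*(\hat h^*)=0$. Differentiate (7), divide by $h^4$, and note that $h^{-4}U_n(\psi_h)=O_P(1)$. This gives (14). ∎

**Proof of Theorem 2.** Put $\epsilon_n=\nu^{-2/5}+\nu^{9/10}/n$. The arithmetic–geometric mean inequality gives $\epsilon_n\ge c\,m^{1/4}n^{-1/2}$.

Taking $T=m^{4/15}$ in (12) shows that $\tau:=\tau(h_\nu/2)=O_P(m^{-8/15})$. By (10), (11) and (16), uniformly on $H$,

$$
\begin{aligned}
h^{-4}r(\psi_h)&=O_P\{\tau+\tau^{1/2}m^{-1/5}+(\tau m/n)^{1/2}\}\\
&=O_P(m^{-7/15}+m^{7/30}n^{-1/2})=o_P(\epsilon_n).
\end{aligned}
$$

By (17), $h^{-4}\ell(\psi_h)=O_P(m^{1/5}n^{-1/2})=o_P(\epsilon_n)$. Also $1/(mh^2)=O(m^{-3/5})=o(\epsilon_n)$.

By (16), $\sup_H|D\{h^{-4}q(\psi_h)\}|=O_P(\nu^{9/10}/n)$. Since $\hat h^*/h_\nu\to1$, we may replace $\hat h^*$ by $h_\nu$ in the term $h^{-4}q(\psi_h)$ of (14), with error $o_P(\epsilon_n)$. The left side of (14) is $R(f'')(h_\nu/\hat h^*)^5$. Using (13), we obtain

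$$
\frac{\hat h^*}{h_\nu}-1=\lambda\nu^{-2/5}+W+o_P(\epsilon_n),\qquad W=-\frac{q(\psi_{h_\nu})}{5R(f'')h_\nu^4}.
\tag{18}
$$

Let $\Psi_n(x,y)$ be the doubly centred version of $\psi_{h_\nu}(x-y)$, and let $\Gamma_n(x,y)=E\{\Psi_n(X_1,x)\Psi_n(X_1,y)\}$. Theorem 1 of Hall (1984) states that the degenerate $U$-statistic with kernel $\Psi_n$ is asymptotically normal if

$$
\frac{E\Gamma_n^2+n^{-1}E\Psi_n^4}{(E\Psi_n^2)^2}\to0,
$$

with all kernels evaluated at $(X_1,X_2)$.

Here $E\Psi_n^2\sim R(f)R(\psi)/h_\nu$ and $E\Psi_n^4=O(h_\nu^{-3})$. The integral operator on $L^2(P)$ with kernel $\Psi_n$ has norm at most $\|f\|_\infty\int|\psi|$, so $E\Gamma_n^2\le cE\Psi_n^2$. The ratio is therefore $O\{h_\nu+1/(nh_\nu)\}$, which tends to zero. Thus $W$ is asymptotically normal, with

$$
EW^2\sim\frac{2R(f)R(\psi)}{25R(f'')^2n^2h_\nu^9}=A\nu^{9/5}n^{-2}.
$$

Finally, (15) gives $h_{n0}=Cn^{-1/5}\{1+O(n^{-2/5})\}$, and $n^{-2/5}=o(\epsilon_n)$. So (18) implies (3). ∎

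**Proof of Theorem 3.** First consider one independent sample of size $m$, which is the case $k=1$ of the notation above. Let $\hat h$ be its restricted minimizer, let $h_m=Cm^{-1/5}$, and put $\xi=\hat h/h_m-1$.

In this case $CV^*(h)=R(K)/(mh)+U_m(\gamma_h)-m^{-1}U_m\{(K*K)_h\}$. By (4), (5) and (13),

$$
h^{-4}DCV^*(h)=R(f'')\{1-(h_m/h)^5\}+Z(h),\qquad E\sup Z^2=O(m^{-1/5}),
$$

where the supremum is over the search interval. Whether $\hat h$ is an interior point or an endpoint, $(\hat h-h_m)DCV^*(\hat h)\le0$. Hence $|\xi|\le c\sup|Z|$, and $E\xi^2=O(m^{-1/5})$.

With probability tending to one $\hat h=\hat h^*$, so (18) gives $\xi=W+o_P(m^{-1/10})$. The variable $W^2/EW^2$ is uniformly integrable, because $W/(EW^2)^{1/2}$ has unit variance and a standard normal limit. It follows that $E(\xi W)\sim EW^2\sim Am^{-1/5}$.

Let $\xi_2=\sum_{i<j}t(X_i,X_j)$ be the second-order Hoeffding component of the symmetric statistic $\xi$. Since $W$ is purely of second order,

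$$
E\xi_2^2\ge\frac{\{E(\xi W)\}^2}{EW^2}\sim Am^{-1/5}.
$$

Now condition on the design and count pairs, as for incomplete $U$-statistics (Blom, 1976). For a pair of indices $e$, put $w(e)=\sum_{i:\,e\subset S_i}w_i$. These numbers sum to $\binom m2$, and at most $\min\{N\binom m2,\binom n2\}$ of them are nonzero.

The second-order component of $\sum_iw_i\hat h(S_i)/h_m$ is $\sum_ew(e)t(X_e)$. By the Cauchy–Schwarz inequality, its variance satisfies

$$
\frac{E\xi_2^2}{\binom m2}\sum_ew(e)^2\ge E\xi_2^2\,\max\left\{\frac1N,\frac{m(m-1)}{n(n-1)}\right\}.
$$

The components are orthogonal, and $(m/n)^{1/5}h_m\sim h_{n0}$. The theorem follows. ∎

## Appendix 2. Optimality

**Proof of Theorem 4.** On $\mathcal C(\Lambda)$, the quantities $\|f\|_\infty$ and $R(f^{(j)})$, $j\le3$, are uniformly bounded, because $|f^\wedge|\le1$ and $R(f''')\le\Lambda$. Also $|f^\wedge(t)|\ge1-\Lambda t^2/2$. Hence $R(f'')\ge c$ and $B(h)\ge c\min(h^4,1)$ uniformly. In addition, $P(|X_1|>T)\le\Lambda/T^2$ and $|\Theta(h)-R(f'')|\le ch^2$.

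The proofs of Theorem 1 and Lemma 2, and the $O_P$ bounds in the proof of Theorem 2, use no other property of $f$. They therefore apply along any sequence of densities in $\mathcal C(\Lambda)$. Equations (14) and (15) give $\tilde h/h_{n0}-1=O_P(\epsilon_n)=O_P(n^{-4/13})$ along every such sequence, which is the first assertion.

For the lower bound, take a smooth compactly supported density $f_0$ equal to $1/2$ on $[0,1]$. Take a nonzero smooth function $\chi$ supported in $(0,1)$, with $\int\chi=0$ and $2R(\chi)^2\le\log2$. Put $J=\lceil n^{2/13}\rceil$ and

$$
f_\varepsilon(x)=f_0(x)+J^{-3}\sum_{j=0}^{J-1}\varepsilon_j\chi(Jx-j),\qquad\varepsilon_j=\pm1.
$$

For large $\Lambda$ and $n$, all these densities belong to $\mathcal C(\Lambda)$, and $R(f_\varepsilon'')=R(f_0'')+J^{-2}R(\chi'')$. By the uniform version of (15), the optimal bandwidths for $f_0$ and $f_\varepsilon$ differ by a relative amount of at least $cn^{-4/13}$.

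Give the $\varepsilon_j$ independent uniform signs, and let $\varepsilon'$ be an independent copy. The likelihood ratio of the resulting mixture with respect to $f_0^{\otimes n}$ has second moment

$$
E\Big\{1+2J^{-7}R(\chi)\sum_j\varepsilon_j\varepsilon_j'\Big\}^n\le\left[\cosh\{2nJ^{-7}R(\chi)\}\right]^J\le\exp\{2n^2J^{-13}R(\chi)^2\}\le2.
$$

The total variation distance is thus at most $1/2$, so every test between the two hypotheses has an error probability of at least $1/4$. For small $x$, a selector with relative error at most $xn^{-4/13}$ identifies the correct hypothesis. This proves the second assertion. ∎

For Theorem 5, let $Y_j$ and $Y_j'$ be independent uniform draws from $G_j$, and define

$$
s(L)=\frac1{m^2}\sum_j\{L(0)-L(Y_j-Y_j')\}.
$$

**Lemma 3.** *Under Assumption 4, with either choice of $m$ in Theorem 5,*

$$
\sup_Hh^{-4}|r(\psi_h)-s(\psi_h)|=O_P\{m^{-9/10}(\log m)^{-\alpha/2}\}+o_P(n^{-1/2}).
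$$

*Proof.* Put $\tau_2=m^{-1}\sum_j\min(1,\delta_j^2/h_\nu^2)$. We first bound $\tau_2$.

The $F(X_{(i)})$ are uniform order statistics, and $k$ grows as a power of $n$. Set $F(X_{(0)})=0$. By the exponential representation of spacings and Chernoff's bound, the event $\Omega$ that

$$
\frac1{2m}\le F(X_{(jk)})-F(X_{(jk-k)})\le\frac2m\quad\text{for all }j
$$

has probability tending to one. On $\Omega$ we have $\bar F\ge i/(2m)$ on $I_j$, where $i=\min(j-1,m-j)$. For $i\ge1$, Assumption 4 then gives

$$
\delta_j\le\frac{c}{i\{\log(2m/i)\}^{\alpha}}.
$$

Summing separately over $i\le m^{1/2}$ and $i>m^{1/2}$, we find that on $\Omega$

$$
m\tau_2\le2+\frac c{h_\nu(\log m)^\alpha}+\frac c{h_\nu^2m^{1/2}},\qquad\text{so}\qquad\frac{\tau_2}m\le c\,m^{-9/5}(\log m)^{-\alpha}.
\tag{19}
$$

Let $E^*$ denote expectation given the data. Write $\Delta=m^{-1}\sum_j\zeta_j$, where $\zeta_j$ is the point mass at $Y_j$ minus the uniform distribution on $G_j$. Given the data, the $\zeta_j$ are independent and centred. Thus

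$$
E^*\Big(\int\phi\,d\Delta\Big)^2\le m^{-2}\sum_j\omega_j(\phi)^2
$$

for any $\phi$ determined by the data. We split $r(L_h)-s(L_h)$ into four terms. By (4), it suffices to bound their second moments for $L\in\{\psi,\dot\psi\}$, uniformly over $h\in H$.

*Diagonal terms.* The variables $\langle\zeta_j,\zeta_j\rangle_{L_h}$ and $L_h(0)-L_h(Y_j-Y_j')$ have the same conditional mean. Both are bounded by $ch^{-1}\min(1,\delta_j/h)$. Hence $m^{-2}\sum_j\langle\zeta_j,\zeta_j\rangle_{L_h}-s(L_h)$ has conditional second moment at most $c\tau_2/(m^3h^2)$.

*Off-diagonal terms.* We have $\|L_h*\zeta_i\|_h^2\le ch^{-1}\min(1,\delta_i^2/h^2)$. Terms belonging to different unordered pairs are conditionally uncorrelated. By (9),

$$
E^*\Big(m^{-2}\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle_{L_h}\Big)^2\le\frac2{m^4}\sum_iE^*\sum_j\omega_j(L_h*\zeta_i)^2\le\frac{c\tau_2}{m^3h^2}.
$$

*The term $2\int L_h*f\,d\Delta$.* Since $f\in H^5$, the function $t^4f^\wedge(t)$ is integrable. Also $(1+|t|)|L^\wedge(t)|\le ct^4$. So $L_h*f$ and $h(L_h*f)'$ are bounded by $ch^4$, and the conditional second moment is at most $ch^8\tau_2/m$.

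Each of these three bounds, multiplied by $h^{-8}$, is at most $c\tau_2/m$. This is controlled by (19).

*The term $2\int\phi\,d\Delta$ with $\phi=L_h*(P_n-P)$.* Fix a compact interval $I\subset\{0<F<1\}$. On $\Omega$, for large $m$, every $I_j$ that meets $I$ has length at most $c_I/m$. By (9),

$$
\sum_j\omega_j(\phi)^2\le\frac{c_I}m\|\phi'\|^2+4\int_{I^c}|\phi\phi'|.
$$

Now $E\|\phi'\|^2\le c/(nh^3)$, and

$$
nh\,E\int_{I^c}\phi^2\le\int L(u)^2P(X_1+hu\notin I)\,du\to R(L)P(X_1\notin I).
$$

The last probability can be made arbitrarily small. Therefore $E\{1_\Omega\sum_j\omega_j(\phi)^2\}=o\{1/(nh^2)\}$. Multiplying by $m^{-2}h^{-8}\asymp h^2$ gives $o(1/n)$, as required. ∎

**Proof of Theorem 5.** Since $f\in H^5$,

$$
\Theta(h)=R(f'')+\beta_1h^2+\beta_2h^4+O(h^6)
$$

for constants $\beta_1$ and $\beta_2$. Put $\ell_0=2\int f^{(4)}\,d(P_n-P)$. The function $h^{-4}\psi_h*f-f^{(4)}$ and its image under $D$ both have norm $O(h)$. By (4), $h^{-4}\ell(\psi_h)=\ell_0+o_P(n^{-1/2})$ uniformly on $H$.

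Applying (14), (16) and Lemma 3 to each of the four subsamples gives

$$
y_i=\{R(f'')+\ell_0\}+\beta_1h_i^2+\beta_2h_i^4+\frac{2R(f')}{m_ih_i^2}+e_i,
$$

where

$$
e:=\max_i|e_i|=O_P\left\{\frac{m^{9/10}}n+\frac{(\log m)^{-\alpha/2}}{m^{9/10}}+\frac1m\right\}+o_P(n^{-1/2}).
$$

Thus $e=O_P(n^{-1/2})$ in the first case of the theorem, and $e=o_P(n^{-1/2})$ in the second.

Multiply the columns of the linear system in Step 3 by $1$, $m^{2/5}$, $m^{4/5}$ and $m^{3/5}$, respectively. Since $h_i/\{C(\kappa/m_i)^{1/5}\}\to1$ in probability, the columns converge to positive multiples of $(1)_i$, $(x_i^2)_i$, $(x_i^4)_i$ and $(x_i^3)_i$, where $x_i=2^{-(i-1)/5}$. This limit is nonsingular, because a nonzero polynomial with four terms has at most three positive roots. Hence

$$
\hat\beta_0=R(f'')+\ell_0+O_P(e),\qquad\hat\beta_1=\beta_1+O_P(m^{2/5}e).
$$

By (15),

$$
h_{n0}=Cn^{-1/5}\left\{1-\frac{\beta_1C^2n^{-2/5}}{5R(f'')}+O(n^{-3/5})\right\}.
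$$

Comparing this with Step 4 gives

$$
\frac{\check h}{h_{n0}}-1=-\frac{\ell_0}{5R(f'')}+O_P(e)+o_P(n^{-1/2}).
$$

The function $f^{(4)}$ is bounded and $\int f^{(4)}f=R(f'')$. The central limit theorem for $\ell_0$ completes the proof. ∎

## References

Barreiro-Ures, D., Cao, R., Francisco-Fernández, M. and Hart, J. D. (2021). Bagging cross-validated bandwidths with application to big data. *Biometrika* 108, 981–988. arXiv:2401.17987.

Bhattacharya, A. and Hart, J. D. (2016). Partitioned cross-validation for divide-and-conquer density estimation. arXiv:1609.00065.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* 63, 573–580.

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* 71, 353–360.

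Chiu, S.-T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.* 19, 1883–1905.

Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* 20, 2057–2070.

Feluch, W. and Koronacki, J. (1992). A note on modified cross-validation in density estimation. *Comput. Statist. Data Anal.* 13, 143–151.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* 74, 567–581.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* 90, 149–173.

Hall, P. and Robinson, A. P. (2009). Reducing variability of crossvalidation for smoothing-parameter choice. *Biometrika* 96, 175–186.

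Hall, P., Sheather, S. J., Jones, M. C. and Marron, J. S. (1991). On optimal data-based bandwidth selection in kernel density estimation. *Biometrika* 78, 263–269.

Marron, J. S. (1987). Partitioned cross-validation. *Econometric Rev.* 6, 271–283.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* 9, 65–78.

Savchuk, O. Y., Hart, J. D. and Sheather, S. J. (2010). Indirect cross-validation for density estimation. *J. Amer. Statist. Assoc.* 105, 415–423.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12, 1285–1297.

Stute, W. (1992). Modified cross-validation in density estimation. *J. Statist. Plann. Inference* 30, 293–305.

Tenreiro, C. (2017). A weighted least-squares cross-validation bandwidth selector for kernel density estimation. *Comm. Statist. Theory Methods* 46, 3438–3458.

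Wang, Q. and Lindsay, B. G. (2015). Improving cross-validated bandwidth selection using subsampling-extrapolation techniques. *Comput. Statist. Data Anal.* 89, 51–71.

Zheng, Y., Jestes, J., Phillips, J. M. and Li, F. (2013). Quality and efficiency for kernel density estimates in large data. *Proc. ACM SIGMOD*, 433–444.
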